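# Polynomial-Time Bandits With Sparse Monotone Preferences and Returning Users: A Sixth-Root Law Under Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recommendation when each item's click probability is an unknown monotone function of its own sparse linear score of binary user features. There are $M$ items, at most $K$ available per round, and $N$ distinct users who arrive over $T$ rounds. Arrivals and availability are arbitrary but fixed in advance. We give a polynomial-time algorithm with regret

$$\tilde O\Big(V\sqrt{MT\big(K+\min\{KN^{1/3},N^{2/3}\}\big)}\Big).$$

The known parameter $V$ is $k^{O(k)}$ for $k$ real coefficients and is linear in the $\ell_1$ norm for integer coefficients. No eigenvalue or signal-strength condition is needed. For fixed $M$ and $k$, the regret is $\tilde O(N^{1/6}\sqrt T)$.

Under the planted clique conjecture, no polynomial-time algorithm improves the general bound by a factor $T^\varepsilon$. This holds for $V$ of order $\log T$ and parameters polynomial in $N$, with $K\le N$ and $T\ge M\max\{K,N/K,N^{2/3}\}$. In the same range, unlimited computation gives regret $\tilde\Theta(\sqrt{MKT})$, so the dependence on the number of users is purely computational. The lower bound uses step links and does not cover the pure logistic link.

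## 1 INTRODUCTION

An online service learns what its visitors like by showing them items, and each poor recommendation has a cost. Visitors differ, so the service must decide whose feedback is informative about whom. It can follow each person's own history, or it can pool people who have similar features. Histories are easy to use but short: running a separate bandit for each of $N$ users gives regret of order $\sqrt{NT}$ for a fixed catalogue.

[Chi et al., 2019] proposed pooling users by a few binary features that are selected separately for each item. The appeal of their method, HSB, is that its performance should not depend on the number of users. Their experiments support this. Their theorem treats a fixed number of features and i.i.d. users with a nondegenerate design, and it contains an unquantified constant for feature selection. This leaves a basic question. *With high-dimensional features, can an efficient learner be indifferent to how many users there are and how often they return?*

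We answer this question for monotone links. Take a fixed number of items, scores with small integer coefficients on $O(\log T)$ features, and an arrival order fixed in advance. Three rates then appear, up to logarithms.

| Learner | Regret |
|---|---|
| Individual histories only | $N^{1/2}\sqrt T$ |
| Features and histories, polynomial time | $N^{1/6}\sqrt T$ |
| Features, unlimited time | $\sqrt T$ |

The middle row is our result. We attain it with a new algorithm, the Visit-Sensitive Bandit (VSB). Assuming the planted clique conjecture, we prove that its exponent is optimal whenever $N$ is a fixed power of $T$. The lower bound holds even when users are drawn i.i.d. from a well-conditioned distribution. We also determine the dependence on $M$ and $K$, in the range stated in the abstract.

Two ideas drive the algorithm. Binary features allow click probabilities to be forecast at the parametric rate in absolute error, without selecting features. Return visits allow clicks to be averaged, after which a much faster, mistake-bounded learner takes over. The sixth root comes from the accuracy at which averaging just stops being possible. For the lower bound, we hide a small pool of planted clique data among many decoy features, so that choosing which users to explore does not help the learner.

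### 1.1 RELATED WORK

Regarding the number of users, identity-based clustering methods [Gentile et al., 2014, Gentile et al., 2017, Lee et al., 2023] must place each user in a group from her own feedback. For instance, the bound of [Lee et al., 2023] grows as $\sqrt{NT}$.

Regarding assumptions on the features, efficient sparse bandits usually require eigenvalue or diversity conditions [Bastani and Bayati, 2020, Oh et al., 2021], as does the single-index method of [Ma and Cai, 2025]. For a fixed catalogue and without such conditions, the best polynomial-time guarantees that we know with logarithmic dependence on the dimension are $\sqrt{NT}$ and $T^{3/4}$. The latter follows from [Foster and Rakhlin, 2020] with $\ell_1$-constrained regression and a known link. For fixed sparsity, VSB improves both, including in the logistic model of HSB. The $T^{2/3}$ lower bound of [Dey et al., 2026] for single-index bandits is statistical and comes from learning a non-monotone link.

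Regarding computation, the closest work is [Diakonikolas et al., 2023]. They show that margin halfspaces with random label noise can be learned efficiently from order $\epsilon^{-2}$ examples, and that efficient statistical query algorithms need this many, although order $\epsilon^{-1}$ suffices statistically. That gap underlies ours, but their learner neither chooses nor repeats its observations. [Diakonikolas et al., 2024] give efficient bandit algorithms for monotone rewards, with a guarantee relative to random play. Planted clique reductions in statistics go back to [Berthet and Rigollet, 2013], and our Lemma 2 is in the spirit of the rejection kernels of [Brennan et al., 2018].

Several components of VSB are borrowed. Algorithm 1 is the calibrated forecaster of [Gupta et al., 2022, Okoroafor et al., 2025], with a particular set of tests. Its mistake bound follows the argument for Winnow [Littlestone, 1988]. We also use random label requests [Helmbold et al., 2000], denoising by repetition [Kääriäinen, 2006], and layered elimination [Auer, 2002].

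## 2 Learning Model, Threshold Variation, and Forecasting Tool

### 2.1 Learning Model

At round $t\le T$, the learner sees a user $x_t\in\mathcal U\subset\{0,1\}^d$ and a nonempty set $C_t\subset[M]$ of at most $K$ items. It recommends $j_t\in C_t$ and observes a fresh Bernoulli click with mean $f_{j_t}(x_t)$. The regret is

$$R_T=E\sum_{t=1}^T\Big(\max_{j\in C_t}f_j(x_t)-f_{j_t}(x_t)\Big).$$

We assume $2\le K\le M\le T$. Users are identified with their feature vectors, so no IDs are needed. Polynomial time means time polynomial in $d$, $M$ and $T$. The notation $\tilde O$ hides powers of $\log(dT)$, and $\lesssim$ hides absolute constants.

### 2.2 Threshold Variation

Write $\tilde x=(1,x)$, with coordinates $0,\dots,d$. We say that $f:\mathcal U\to[0,1]$ has *threshold variation at most $V$* if there is a map $\theta:[0,1]\to\mathbb R^{d+1}$ such that

$$\theta(p)'\tilde x\ge1\ \text{ if } f(x)>p,\qquad \theta(p)'\tilde x\le-1\ \text{ if } f(x)\le p,\tag{1}$$

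and, for every finite sequence $0=p_0<p_1<\cdots$ in $[0,1]$,

$$\|\theta(0)\|_1+\sum_{l\ge1}\|\theta(p_l)-\theta(p_{l-1})\|_1\le V.\tag{2}$$

Necessarily $V\ge1$. This is a quantitative version of the nested halfspace functions of [Kalai, 2007].

**Lemma 1.** *Let $f(x)=\psi(\beta'x)$ with $\psi$ nondecreasing. If $\beta$ is an integer vector, one can take $V=6\|\beta\|_1+3$. If $\beta$ is a real vector with $k\ge1$ nonzero entries, one can take $V=6k^{1+k/2}+3$.*

Neither bound depends on the link. The second does not depend on the sizes of the coefficients.

### 2.3 Calibrated Forecasting

Let $m=\lceil8\sqrt T\rceil$. The *tests* are the functions

$$g(x,p)=\pm\tilde x_i\mathbf 1\{p\ge l/m\},\qquad 0\le i\le d,\quad 0\le l\le m.$$

The logarithm of their number is $\Lambda=\log\big(2(d+1)(m+1)\big)$.

**Algorithm 1** (Forecaster with rate $\eta\le1$). Keep a score $S_g$, initially zero, for each test.

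*Forecast for $x$.* Let $q_g\propto e^{\eta S_g}$ be probability weights, and let $h(p)=\sum_gq_g\,g(x,p)$. Choose a distribution $\pi$ on the grid $\{0,1/m,\dots,1\}$ as follows, and output its mean $\hat p$.

1. If $h(0)\le0$, put all mass at $0$.
2. Otherwise, if $h(1)\ge0$, put all mass at $1$.
3. Otherwise, find adjacent grid points with $h(p)>0\ge h(p+1/m)$, and mix them so that $E_\pi h=0$.

*Update with a residual function $e$, where $|e|\le1$.* Add $E_{p\sim\pi}[e(p)g(x,p)]$ to every $S_g$.

We use two kinds of update.

- A *click update* with a click $y$ uses $e(p)=y-p$.
- A *correction* with a value $z\in[0,1]$ at accuracy $\Delta$ uses $e\equiv\operatorname{sign}(z-\hat p)$. It is carried out only if $|z-\hat p|>\Delta/2$.

Theorem 4 in the appendix shows that click updates give total absolute error $O(V\sqrt{\Lambda T})$. It also shows that accurate values trigger at most $B=4V^2\Lambda$ corrections.

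## 3 Visit-Sensitive Bandit

VSB has two levels. An item learner (Algorithm 2) predicts one item's click probability to a given accuracy and sometimes requests a click. An elimination rule (Algorithm 3) turns the predictions and requests into recommendations. The inputs are $d,M,K,T$ and $V$. The number of users need not be known.

**Learning From New and Returning Users**

A user is new to a learner until she has been presented often enough for an average of her clicks to be accurate. After that she moves through ages of doubling length. Each age has its own forecaster, trained on a random panel of users.

**Algorithm 2** (Item learner at accuracy $\Delta$). Set

$$w=\lceil16\Delta^{-2}\log(2T)\rceil,\qquad \alpha_a=\min\Big\{1,\;2^a\sqrt{BwM/(KT)}\Big\}\quad(a\ge0).$$

Put each user on panel $a$ with probability $\alpha_a$, independently over users and ages. When a user is presented to this learner for the $c$-th time, apply the following rules.

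1. *New user: $c\le w$.* Presentations of this kind, over all users, are cut into consecutive phases of lengths $n=1,2,4,\dots$. Each phase has a fresh forecaster, with
$$\alpha=\min\Big\{1,\big(V^2\Lambda/(\Delta^2n)\big)^{1/3}\Big\},\qquad \eta=\min\Big\{1,\sqrt{\Lambda/(\alpha n)}\Big\}.$$
Output its forecast. With probability $\alpha$, request the click and make a click update.
2. *User of age $a$: $2^aw<c\le2^{a+1}w$.* Output the value stored for this user and age. To set that value, at $c=2^aw+1$, obtain a forecast $\hat p$ from the forecaster of age $a$, which has rate $1/(2V)$. If the user is not on panel $a$, store $\hat p$. If she is, store the average $z$ of her $w$ clicks collected for that panel, and submit $z$ as a correction.
3. *Panel requests.* In either case, if the user is on panel $a$ and $(2^a-1)w<c\le2^aw$, request the click for that panel.

**Eliminating Items and Making Recommendations**

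**Algorithm 3** (VSB). Let $\Delta_s=2^{-s}$ for $0\le s\le s^*=\lceil\frac12\log_2T\rceil$. For each item $j$, keep an independent learner $(s,j)$ at accuracy $\Delta_s$. At round $t$, set $A=C_t$. For $s=0,\dots,s^*$:

1. Present $x_t$ to the learners $(s,j)$, $j\in A$, in increasing order of $j$, obtaining outputs $p_j$. As soon as one requests a click, recommend its item, give the click to that learner alone, and end the round.
2. Replace $A$ by $\{j\in A:p_j\ge\max_{i\in A}p_i-2\Delta_s\}$.

If no click is requested, recommend any remaining item.

## 4 Regret Analysis

We bound the regret of VSB, show that the bound is optimal in polynomial time, and compare it with what unlimited computation allows.

**Condition 1.** Every $f_j$ has threshold variation at most $V$.

**Condition 2.** The sequence $(x_t,C_t)$ is chosen before play, possibly at random, and contains at most $N$ distinct users.

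Let $\mathcal G(n,\kappa)$ be the following random graph on $n$ vertices. Each vertex joins a clique independently with probability $\kappa$. Every pair not inside the clique is an edge independently with probability $1/2$. The next condition is the planted clique conjecture; see [Barak et al., 2019] for evidence.

**Condition 3.** For every fixed $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes $\mathcal G(n,0)$ from $\mathcal G(n,n^{-1/2-\delta})$ with both error probabilities tending to zero.

Define

$$\mathcal R=\sqrt{MT\big(K+\min\{KN^{1/3},N^{2/3}\}\big)}.$$

**Theorem 1.** *Under Conditions 1 and 2, VSB has $R_T\lesssim V\Lambda^3\mathcal R$. It uses $O(Kd\sqrt T\log T)$ arithmetic operations per round.*

By Lemma 1, this covers the logistic model of HSB with $V=6k^{1+k/2}+3$. Here $k$ bounds the number of relevant features of a single item, whereas the bound for HSB is exponential in the size of the union over items. Theorem 1 is gap-free. It does not replace logarithmic bounds proved under gap and eigenvalue conditions.

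From now on let $k=\lceil3\log_2T\rceil$.

**Theorem 2.** *Assume Condition 3 and fix $\varepsilon>0$. Let $K,G,r$ be polynomially bounded, efficiently computable, positive integer functions of $N$, with $2\le K\le\lceil N^{1/3}\rceil$. Put $M=GK$ and $T=GNr$. No polynomial-time algorithm achieves*

$$R_T\le T^{-\varepsilon}N^{1/6}\sqrt{MKT}\tag{3}$$

*for all large $N$ in all environments of the following kind:*

- *$d\le T^3$, and each $f_j$ is a nondecreasing function of the sum of $k$ features.*
- *$N$ users are drawn i.i.d. from a distribution whose covariance matrix has smallest eigenvalue at least $1/8$.*
- *The items form $G$ groups of size $K$. The groups are offered in turn, and each user visits $r$ times while each group is offered.*

These environments satisfy Condition 1 with $V=6k+3$. When $G=1$, all items are always available.

**Theorem 3.** *(i) Under Conditions 1 and 2, an algorithm with unrestricted running time has $R_T\lesssim V\Lambda\sqrt{MKT}$.*

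*(ii) Let $K\le N$ and $T\ge MK$, with $T$ large. Every algorithm has $R_T\gtrsim\sqrt{MKT}$ in some environment satisfying Conditions 1 and 2 with $V=6k+3$ and $d=K$.*

**Corollary 1.** *Let $M,K,T$ be polynomially bounded, efficiently computable functions of $N$, with $K\le N$ and $T\ge M\max\{K,N/K,N^{2/3}\}$. Consider all environments satisfying Conditions 1 and 2 with $V=6k+3$ and $d\le T^3$. The minimax regret is $\tilde\Theta(\sqrt{MKT})$, and VSB attains $\tilde O(\mathcal R)$. Under Condition 3, for any fixed $\varepsilon>0$, no polynomial-time algorithm attains $T^{-\varepsilon}\mathcal R$ for all large $N$.*

In the setting of Corollary 1 there are therefore three regimes.

| Available items | Polynomial-time rate | Ratio to the minimax rate |
|---|---|---|
| $K\le N^{1/3}$ | $N^{1/6}\sqrt{MKT}$ | $N^{1/6}$ |
| $N^{1/3}\le K\le N^{2/3}$ | $N^{1/3}\sqrt{MT}$ | $N^{1/3}/\sqrt K$ |
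| $N^{2/3}\le K\le N$ | $\sqrt{MKT}$ | $1$ |

We do not claim that the dependence on $V$ is optimal. The hard instances use step links, so we also make no optimality claim for the pure logistic link.

## References

[Auer, 2002] Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422.

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77.

[Barak et al., 2019] Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48.

[Bastani and Bayati, 2020] Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68.

[Ben-David et al., 2009] Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. In *Proc. COLT*.

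[Berthet and Rigollet, 2013] Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. In *Proc. COLT*.

[Brennan et al., 2018] Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *Proc. COLT*.

[Chi et al., 2019] Chi, C. M., Lin, H. T., and Ing, C. K. Online clustering of bandits with high-dimensional sparse relevant user features. In *Proc. AISTATS*.

[Dey et al., 2026] Dey, D., Bhore, S., and Ghosh, A. Optimal regret for single index bandits. arXiv:2605.09454.

[Diakonikolas et al., 2023] Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

[Diakonikolas et al., 2024] Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Online learning of halfspaces with Massart noise. arXiv:2405.12958.

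[Foster and Rakhlin, 2020] Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *Proc. ICML*.

[Gentile et al., 2014] Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. In *Proc. ICML*.

[Gentile et al., 2017] Gentile, C., Li, S., Kar, P., Karatzoglou, A., Zappella, G., and Etrue, E. On context-dependent clustering of bandits. In *Proc. ICML*.

[Gupta et al., 2022] Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. Online multivalid learning: Means, moments, and prediction intervals. In *Proc. ITCS*.

[Helmbold et al., 2000] Helmbold, D., Littlestone, N., and Long, P. Apple tasting. *Information and Computation*, 161.

[Kääriäinen, 2006] Kääriäinen, M. Active learning in the non-realizable case. In *Proc. ALT*.

[Kalai, 2007] Kalai, A. T. Learning nested halfspaces and uphill decision trees. In *Proc. COLT*.

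[Lee et al., 2023] Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. Context-lumpable stochastic bandits. arXiv:2306.13053.

[Littlestone, 1988] Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2.

[Ma and Cai, 2025] Ma, W. and Cai, T. T. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

[Muroga et al., 1961] Muroga, S., Toda, I., and Takasu, S. Theory of majority decision elements. *Journal of the Franklin Institute*, 271.

[Oh et al., 2021] Oh, M., Iyengar, G., and Zeevi, A. Sparsity-agnostic Lasso bandit. In *Proc. ICML*.

[Okoroafor et al., 2025] Okoroafor, P., Kleinberg, R., and Kim, M. P. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

## A Appendix

### A.1 Proof of Theorems 1 and 3

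Both upper bounds rest on the following result, which is proved in Section A.3.

**Theorem 4.** *Let $f$ have threshold variation at most $V$. Run Algorithm 1 on a fixed sequence of at most $n\le T$ users.*

*(i) Suppose each forecast is followed, independently with probability $\alpha$, by a click update with a fresh click of mean $f(x_t)$. If $\eta=\min\{1,\sqrt{\Lambda/(\alpha n)}\}$, then*

$$E\sum_t|\hat p_t-f(x_t)|\le3V\sqrt{\Lambda n/\alpha}.$$

*(ii) Suppose $\eta=1/(2V)$ and $\Delta\ge4/m$. If the only updates are corrections with $|z-f(x_t)|\le\Delta/4$, then at most $B$ corrections are carried out.*

*Proof of Theorem 1.* We may condition on the sequence $(x_t,C_t)$. Call an output of learner $(s,j)$ an *error* if it differs from $f_j(x_t)$ by more than $\Delta_s$. A *charge* is an error or a request.

*Step 1: regret is paid for by charges.* Suppose that a round has no charge at scales below $s$. By induction, the best available item is still in $A$ when scale $s$ begins. Every item then in $A$ has gap at most $4\Delta_{s-1}=8\Delta_s$; for $s=0$ the gap is at most $1$.

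A round whose first charge is at scale $s$ therefore costs at most $8\Delta_s$. A round without charges costs at most $4\Delta_{s^*}\le4/\sqrt T$. Let $Q_s$ be the expected number of charges at scale $s$ due to rule 1 of Algorithm 2. Let $Q_s'$ be the expected number due to rules 2 and 3. Then

$$R_T\le4\sqrt T+8\sum_{s=0}^{s^*}\big(\min\{\Delta_sT,\Delta_sQ_s\}+\Delta_sQ_s'\big).\tag{4}$$

*Step 2: each learner faces a fixed sequence.* Order the learners lexicographically, and draw in advance a separate click for every learner and round. Whether a learner is presented with $x_t$ depends only on the arrivals and on the coins and clicks of earlier learners. Conditional on those, its sequence of users is fixed and its own coins and clicks keep their laws.

Fix $s$ and write $\Delta=\Delta_s$. Let $T_j$ count the presentations to learner $(s,j)$, and let $Y_j$ count those under rule 1. On every run,

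$$\sum_jT_j\le KT,\qquad\sum_jY_j\le\min\{KT,MNw\}.$$

Note also that $w\lesssim\Lambda/\Delta^2$ and $\Delta\ge4/m$.

*Step 3: new users.* Consider a phase of nominal length $n$ with $\alpha<1$. By Theorem 4(i), its expected number of charges is at most

$$\alpha n+\frac{3V}{\Delta}\sqrt{\Lambda n/\alpha}=4(V^2\Lambda)^{1/3}(n/\Delta)^{2/3}.$$

If $\alpha=1$, there are at most $2n$ charges and the same bound holds. Only phases with $n\le Y_j$ occur. Summing over phases, and then over items by concavity, gives

$$\Delta Q_s\lesssim(V^2\Lambda M\Delta)^{1/3}\min\{KT,MNw\}^{2/3}.$$

Bounding the minimum by $(KT)^{3/4}(MNw)^{1/4}$ cancels $\Delta$:

$$\Delta Q_s\lesssim V^{2/3}\Lambda^{1/2}N^{1/6}\sqrt{MKT}.\tag{5}$$

Bounding it instead by $MNw$ gives $\Delta Q_s\lesssim V^{2/3}\Lambda MN^{2/3}/\Delta$. Taking the geometric mean with $\Delta T$ yields

$$\min\{\Delta T,\Delta Q_s\}\lesssim V^{1/3}\Lambda^{1/2}N^{1/3}\sqrt{MT}.\tag{6}$$

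*Step 4: returning users.* Fix an item $j$ and an age $a$. A user with $c$ presentations in the request window of panel $a$, where $1\le c\le w$, has at least $(2^a-1)w+c\ge2^ac$ presentations in total. Hence this panel makes at most $\alpha_a2^{-a}T_j$ requests in expectation.

By Hoeffding's inequality, a panel average misses its mean by more than $\Delta/4$ with probability at most $2e^{-w\Delta^2/8}\le1/(2T^2)$. So all averages for this item and age are accurate with probability at least $1-1/(2T)$. Panel members therefore contribute at most $1/2$ expected errors.

List the users in the order in which they reach age $a$. Let $E_i$ be the event that the forecast for the $i$-th user is off by more than $\Delta$. This event is determined by the memberships and clicks of earlier users in the list, so it is independent of her own membership.

When all averages are accurate, every panel member for whom $E_i$ holds triggers a correction. Theorem 4(ii) then gives

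$$\alpha_a\sum_iP(E_i)\le B+T\cdot\frac1{2T}\le2B.$$

If $\alpha_a=1$, everyone is on the panel. Otherwise, each user has at most $2^aw$ presentations at age $a$, so users outside the panel contribute at most

$$2^aw\cdot2B/\alpha_a=2\sqrt{BwKT/M}$$

expected errors. Summing the three contributions over items gives at most $4\sqrt{BwMKT}$ for each age. Only ages $a\le\log_2T$ occur, so

$$\Delta Q_s'\lesssim V\Lambda^2\sqrt{MKT}.\tag{7}$$

Substituting (5)–(7) into (4), with $s^*+1\lesssim\Lambda$, proves the regret bound. A round has at most $K(s^*+1)$ presentations, and each takes $O(dm)$ operations. □

*Proof of Theorem 3.* (i) We use the expert construction of [Ben-David et al., 2009]. An expert specifies, for each item, a list of at most $B$ pairs consisting of a round and a sign. It runs one forecaster per item at rate $1/(2V)$, updates at the listed rounds with the listed constant residuals, and recommends the available item with the largest forecast. There are at most $(2T+1)^{MB}$ experts.

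Apply Theorem 4(ii) with $z=f_j(x_t)$ and $\Delta=T^{-1/2}$. It shows that one expert has all forecasts within $\Delta/2$ of the truth outside at most $MB$ rounds. Its regret is at most $\min\{MB,T\}+\sqrt T\le2\sqrt{MBT}$.

With $K$ actions and $n_e$ experts, Exp4 has expected regret $O(\sqrt{KT\log n_e})$ against each expert [Auer et al., 2002]. This proves (i).

(ii) Take $K$ users with one-hot features and $G=\lfloor M/K\rfloor$ groups of $K$ items. Give every user–group pair $\tau=\lfloor T/(GK)\rfloor\ge K$ rounds, and offer a single item in any remaining rounds. Independently for each pair, raise the mean of one uniformly chosen item above the common value $1/2$.

For a suitable increment, every algorithm has expected regret at least $\sqrt{K\tau}/20$ on such a $K$-armed problem [Auer et al., 2002, proof of Theorem 5.1]. The pairs are independent, so the total is at least $GK\sqrt{K\tau}/20\gtrsim\sqrt{MKT}$.

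The probability that some item is raised for more than $k$ users is at most $M/k!\le2/T^2$. Discarding these instances loses at most $2/T$ in expected regret. In the others, Lemma 1 gives $V\le6k+3$. □

### A.2 Proof of Theorem 2 and Corollary 1

Suppose that a polynomial-time algorithm satisfies (3). We may assume $\varepsilon\le1/4$. We construct a test that violates Condition 3 with $\delta=\varepsilon/2$.

**Notation**

For a graph on $n$ vertices, set

$$N=\lceil n^{3/2}\rceil,\qquad b=\lfloor n/2\rfloor,\qquad d_0=\lfloor n^{3/4}\rfloor,$$

$$\kappa=n^{-1/2-\delta},\qquad\rho=\kappa/4,\qquad L=\lceil n^\delta\rceil,\qquad\gamma=n^{-\delta}r^{-1/2}.$$

All limits are as $n\to\infty$. A *tape* is a string of $Lr$ bits. Let $P_\pm$ be the law of a tape with independent bits of mean $\frac12\pm\gamma$, and let $\bar P=(1-\rho)P_-+\rho P_+$. Note that $\gamma^2Lr\le2n^{-\delta}$.

An *ideal block* consists of a $b\times d_0$ binary matrix $Z$ and one tape per row. Rows are marked independently with probability $\rho$, and columns with probability $\kappa$. An entry of $Z$ is $1$ if both its row and its column are marked, and is an independent fair bit otherwise. Given the marks, the tapes are independent of each other and of $Z$. They have law $P_+$ on marked rows and $P_-$ on the others.

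**The environment**

Each group contains one safe item with mean $1/2$ and $K-1$ risky items. Each risky item $j$ has an independent ideal block, with matrix $Z^j$, and an independent uniform *hidden slot* $\ell_j\in[N]$.

For every user $u\in[N]$, risky item $j$ and slot $\ell\in[N]$, draw an independent uniform row index $i(u,j,\ell)\in[b]$. The features of $u$ are the rows $Z^j_{i(u,j,\ell)}$, concatenated over all $j$ and $\ell$. Thus $d\le MNd_0\le T^3$. Item $j$ has mean $\frac12+\gamma$ for user $u$ if row $i(u,j,\ell_j)$ is marked, and mean $\frac12-\gamma$ otherwise. While a group is offered, the users visit in cyclic order $r$ times.

Call the blocks *good* if each has the following properties.

- (a) Between $\rho b/2$ and $2\rho b$ rows are marked, and at least $k$ columns are marked.
- (b) No unmarked row has ones in all of the first $k$ marked columns.
- (c) The covariance matrix of a uniformly chosen row has smallest eigenvalue at least $1/8$.

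The blocks are good with probability $1-o(1)$. Chernoff bounds give (a), with failure probability $e^{-n^{\Omega(1)}}$ per block. Property (b) then fails in some block with probability at most $Mb2^{-k}\le1/T$.

For (c), code the $b'\ge(1-2\rho)b$ unmarked rows by signs. A $b'\times d_0$ matrix of independent signs has all singular values within $O(\sqrt{d_0})$ of $\sqrt{b'}$, with probability at least $1-2e^{-d_0}$ [Vershynin, 2018, Theorem 4.6.1]. By Hoeffding's inequality, every column mean has magnitude at most $n^{-7/16}$ with probability $1-e^{-n^{\Omega(1)}}$, so the mean row has norm $o(1)$. In the original coding, the unmarked rows therefore have covariance at least $(\frac14-o(1))I$. The covariance of all rows is at least $b'/b$ times this.

Conditional on good matrices and marks, and on the hidden slots, the environment is of the kind described in Theorem 2. Property (b) makes $f_j$ a step function of the sum of $k$ features. Property (c) bounds the covariance of the features, which is block diagonal.

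**The test**

Choose a risky item $J$ uniformly. Generate everything above except the block of $J$, which is built from the input graph as follows.

Assign $b$ vertices to the rows and $d_0$ other vertices to the columns. For each row independently, draw a tape $Y\sim\bar P$ and compute

$$p(Y)=\rho P_+(Y)/\bar P(Y).$$

With probability $\min\{1,p(Y)/\kappa\}$, copy the row from the adjacency matrix. Otherwise fill it with fresh fair bits.

Now run the bandit algorithm. Clicks on items other than $J$ are generated directly. When $J$ is recommended to user $u$, return the next unread bit on the tape of row $i(u,J,\ell_J)$. An *overflow* occurs if that tape is exhausted.

The test reports a planted clique if and only if an overflow occurs within the first $br$ recommendations of $J$. It runs in polynomial time; rounding its probabilities to polynomially many bits changes its law negligibly.

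**Lemma 2.** *Under $\mathcal G(n,\kappa)$, the matrix and tapes of $J$ are within $o(1)$ in total variation of those of an ideal block. Under $\mathcal G(n,0)$, they are within $o(1)$ of a uniform matrix together with independent tapes of law $P_-$.*

*Proof.* In the planted case, mark a column if its vertex is in the clique. Mark a row if it was copied and its vertex is in the clique. Given the marks and tapes, the matrix has exactly the ideal law.

Given its tape $Y$, a row is marked with probability $\min\{\kappa,p(Y)\}$, whereas in an ideal block this probability is $p(Y)$. Since $p\le2\rho P_+/P_-$ and $\kappa=4\rho$, the total variation distance is at most

$$bE_{\bar P}\big[p\mathbf 1\{p>\kappa\}\big]=b\rho P_+(p>\kappa)\le bP_+(P_+/P_->2).$$

Under $P_+$, the log-likelihood ratio is a sum of $Lr$ independent terms of magnitude $O(\gamma)$, and its mean is $O(\gamma^2Lr)=o(1)$. By Hoeffding's inequality, the right side is at most $be^{-\Omega(n^\delta)}=o(1)$.

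In the null case, the matrix is uniform and independent of the tapes, which have law $\bar P^{\otimes b}$. For large $n$,

$$\chi^2(\bar P\,\|\,P_-)=\rho^2\Big[\Big(1+\frac{16\gamma^2}{1-4\gamma^2}\Big)^{Lr}-1\Big]\le\rho^2.$$

Hence $\chi^2(\bar P^{\otimes b}\|P_-^{\otimes b})\le e^{b\rho^2}-1=o(1)$. □

**Lemma 3.** *If the block of $J$ is ideal, the test reports a clique with probability $1-o(1)$.*

*Proof.* Extend each tape by fresh bits of the same mean, and let the algorithm run for all $T$ rounds. This is an exact run in the environment, and it is independent of $J$.

For a risky item $j$, let $F_j$ count its recommendations at mean $\frac12-\gamma$. Let $H_j$ count the rounds in which it is the only available item with mean $\frac12+\gamma$. Let $H_j'$ count those of the latter rounds in which it is not recommended.

A round counted by some $F_j$ or $H_j'$ costs at least $\gamma$, and each round is counted at most twice. There are at least $M/2$ risky items, and the right side of (3) equals $T^{-\varepsilon}MN^{2/3}\sqrt r$. Since $T^{-\varepsilon}\le n^{-3\delta}$,

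$$E\big[(F_J+H_J')\mathbf 1_{\rm good}\big]\le4T^{-\varepsilon}N^{2/3}\sqrt r/\gamma=O(n^{1-2\delta}r).$$

On the other hand, $\rho Nr=\Theta(n^{1-\delta}r)$. By Markov's inequality, $F_J+H_J'\le\rho Nr/16$ with probability $1-o(1)$.

Given good blocks, each user independently contributes $r$ rounds to $H_J$ with probability at least $(\rho/2)(1-2\rho K)\ge\rho/4$. Here we used $\rho K=O(n^{-\delta})$. As $\rho N\to\infty$, we have $H_J\ge\rho Nr/8$ with probability $1-o(1)$.

On these events, the algorithm reads at least $\rho Nr/16$ bits from marked rows. The original tapes of those rows hold at most $2\rho bLr=o(\rho Nr)$ bits, so an overflow occurs. By the time it does, $J$ has been recommended at most

$$2\rho bLr+1+F_J=o(br)$$

times. □

**Lemma 4.** *If the tapes of $J$ are independent with law $P_-$, and independent of everything else, the test reports a clique with probability $o(1)$.*

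*Proof.* Extend the tapes as before. Every click on $J$ is now a fresh bit of mean $\frac12-\gamma$, whichever tape is read. The features do not depend on $\ell_J$. Therefore $\ell_J$ is uniform and independent of the row indices and the extended run, taken jointly.

Let $c_u$ count how many of the first $br$ recommendations of $J$ go to user $u$. Then $c$ belongs to

$$\mathcal C=\Big\{c\in\{0,\dots,r\}^N:\sum_uc_u\le br\Big\}.$$

Say that $c$ *overloads* slot $\ell$ if, for some row $i$,

$$X_{i\ell}=\sum_u\frac{c_u}{r}\mathbf 1\{i(u,J,\ell)=i\}>L.$$

The test reports a clique exactly when the realized $c$ overloads $\ell_J$.

For a fixed $c\in\mathcal C$, the variable $X_{i\ell}$ is a sum of independent $[0,1]$-valued terms with total mean at most $1$. Thus $Ee^{X_{i\ell}}\le e^{e-1}$, and a slot is overloaded with probability at most $be^{2-L}\le e^{-L/2}$ for large $n$.

Different slots are independent. So the probability that some $c\in\mathcal C$ overloads at least $N/\sqrt L$ slots is at most

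$$(r+1)^N\,2^N\,e^{-N\sqrt L/2}=o(1),$$

because $\log(r+1)=O(\log n)$. Outside this event, the realized $c$ overloads less than a fraction $L^{-1/2}$ of the slots. Since $\ell_J$ is independent of $c$ and the row indices, it is overloaded with probability at most $L^{-1/2}+o(1)$. □

*Proof of Theorem 2.* By Lemmas 2 and 3, the test reports a clique with probability $1-o(1)$ under $\mathcal G(n,\kappa)$. By Lemmas 2 and 4, it does so with probability $o(1)$ under $\mathcal G(n,0)$. This contradicts Condition 3. □

*Proof of Corollary 1.* The first two claims are Theorems 3 and 1. Suppose that a polynomial-time algorithm attains $T^{-\varepsilon}\mathcal R$. Theorem 3(ii) then forces $K\le\min\{KN^{1/3},N^{2/3}\}$ for large $N$. With $K'=\min\{K,\lceil N^{1/3}\rceil\}$, it follows that $\mathcal R\lesssim N^{1/6}\sqrt{MK'T}$.

Set $G=\lfloor M/K'\rfloor$ and $r=\lfloor T/(GN)\rfloor$. The hypotheses give $G,r\ge1$, and hence $GK'\ge M/2$ and $GNr\ge T/2$. Pad the environments of Theorem 2 with unused items and with rounds that offer a single item. The algorithm then contradicts Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. □

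### A.3 Proof of Lemma 1 and Theorem 4

*Proof of Lemma 1.* Suppose that a vector $v$ with $\|v\|_1\le W$ satisfies

$$v'(x-y)\ge1\quad\text{for all }x,y\in\mathcal U\text{ with }f(x)>f(y).\tag{8}$$

Let $a(p)=\max\{v'x:f(x)\le p\}$. If this set is empty, let $a(p)=\min_xv'x-1$. Then $\theta(p)=(-2a(p)-1,\,2v)$ satisfies (1).

The function $a$ is nondecreasing and varies by at most $W+1$, and $|2a(0)+1|\le2W+1$. So (2) holds with $V=6W+3$. For integer $\beta$, take $v=\beta$.

For real $\beta$ we use the classical weight argument of [Muroga et al., 1961]. Restrict $v$ to the $k$ coordinates in the support of $\beta$. System (8) has coefficients in $\{-1,0,1\}$ and is solved by a large multiple of $\beta$. A minimal face of its solution set has the form $\{v:Av=\mathbf 1\}$, where $A$ consists of linearly independent rows of the system.

Choose a nonsingular square submatrix using all rows of $A$, and set the other coordinates to zero. Its determinant is a nonzero integer. Cramer's rule and Hadamard's inequality give $|v_i|\le k^{k/2}$, so $W\le k^{1+k/2}$. □

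*Proof of Theorem 4.* Let $g^*(x,p)=\theta(p)'\tilde x$. For $p$ on the grid,

$$\theta(p)=\theta(0)+\sum_{l=1}^m\big(\theta(l/m)-\theta((l-1)/m)\big)\mathbf 1\{p\ge l/m\}.$$

By (2), $g^*$ is therefore a nonnegative combination of tests with total weight at most $V$.

Suppose every update satisfies $E_\pi[eh]\le\zeta$ for some $\zeta\ge0$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, an update multiplies $\sum_g\exp(\eta S_g)$ by at most $1+\eta\zeta+\eta^2$. After $\nu$ updates, $\max_gS_g\le\Lambda/\eta+\nu(\eta+\zeta)$. Hence

$$\sum_{\rm updates}E_\pi[e(p)g^*(x,p)]\le V\big(\Lambda/\eta+\nu(\eta+\zeta)\big).\tag{9}$$

(i) If $\Lambda>\alpha n$, the claimed bound exceeds $n$ and there is nothing to prove. Otherwise $\eta=\sqrt{\Lambda/(\alpha n)}\ge1/m$.

In the first two cases of Algorithm 1, $(y-p)h(p)\le0$. In the third, $E_\pi h=0$ gives

$$E_\pi[(y-p)h(p)]=E_\pi[(\hat p-p)h(p)]\le1/m.$$

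So (9) holds with $\zeta=\eta$. By (1),

$$E_\pi\big[(f(x)-p)g^*(x,p)\big]\ge E_\pi|f(x)-p|\ge|f(x)-\hat p|.$$

Taking expectations in (9), with $E\nu\le\alpha n$, gives

$$\alpha E\sum_t|f(x_t)-\hat p_t|\le V(\Lambda/\eta+2\alpha n\eta)=3V\sqrt{\Lambda\alpha n}.$$

(ii) Consider a correction that is carried out, and let $\sigma=\operatorname{sign}(z-\hat p)$. In the first case of Algorithm 1, $\sigma=1$ and $h(0)\le0$. In the second, $\sigma=-1$ and $h(1)\ge0$. In the third, $E_\pi h=0$. So (9) holds with $\zeta=0$.

Moreover, $\sigma(f(x)-\hat p)>\Delta/4\ge1/m$. Every $p$ in the support of $\pi$ therefore has $\sigma(f(x)-p)>0$, and (1) gives $\sigma g^*(x,p)\ge1$. Now (9) reads $\nu\le2V^2\Lambda+\nu/2$, so $\nu\le4V^2\Lambda=B$. □
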